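\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\title{The critical window for exact recovery in seeded graph matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal{I}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Score}{\mathcal{S}}
\DeclareMathOperator{\Po}{Po}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\allowdisplaybreaks
\begin{document}

\begin{abstract}
We consider exact matching of two correlated stochastic block models on $n$ vertices when all but $m$ correspondences are revealed. Fraiman and Nisenzon located the threshold to first order for logarithmic degrees, constant correlation and $m=n^{1-\alpha}$. We allow every $m\to\infty$, every correlation and all parent densities bounded away from one, and we describe the transition itself.

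For parent densities $o(1/\log^2m)$, the critical window has constant width and we compute the optimal success probability throughout it. For densities $\omega(1/\log^2m)$, the window collapses. The optimal probability jumps from zero to one at a point governed by long cycles, which we locate to within an additive $o(1)$, and to within $o(1/\log m)$ at constant density. This sharpens the thresholds of Cullina--Kiyavash and Wu--Xu--Yu even for unseeded Erd\H{o}s--R\'enyi graphs. A polynomial-time algorithm based on two linear assignments attains these limits whenever half of the vertices are seeds. Any positive fraction of seeds suffices if the density tends to zero.
\end{abstract}

\maketitle

\section{Introduction}

In graph matching one observes two networks on the same population and must decide which vertex of the second corresponds to each vertex of the first. The problem underlies the de-anonymization of social networks and the comparison of biological ones.

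The standard model \cite{PG11} draws an Erd\H{o}s--R\'enyi parent graph of density $p$ and subsamples it twice, keeping each edge with probability $s$. For $p=O(1/\log^3n)$, Cullina and Kiyavash \cite{CK17} proved that exact recovery is possible if $nps^2-\log n\to\infty$ and impossible if $nps^2-\log n\to-\infty$. For all $p$ bounded away from one, Wu, Xu and Yu \cite{WXY22} placed the threshold at $nps^2(1-\sqrt p)^2=(1+o(1))\log n$. R\'acz and Sridhar \cite{RS21} treated block models of logarithmic degree to first order. When $s^2$ exceeds Otter's constant, polynomial-time algorithms reach the first-order thresholds \cite{MWXY23,CR24}.

\subsection{Seeded graph matching}

Revealed correspondences, or seeds, make simple algorithms effective. Examples are percolation \cite{YG13} and linear assignment \cite{LFP14}. Mossel and Xu \cite{MX20} reached the limit $nps^2-\log n\to\infty$ in polynomial time from $n^\eps$ seeds, for sparse graphs and constant $s$. Zhang, Wang and Wang \cite{ZWW21} gave information-theoretic bounds for attributed graphs, which include seeded ones. Their bounds separate as the density grows. With $m$ unrevealed vertices and enough seeds, Wang et al.\ \cite{WZWW24} obtained efficient recovery under $nps^2\ge(1+\eps)\log m$, for $p=o(1)$ and constant $s$.

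Our starting point is the work of Fraiman and Nisenzon \cite{FN26}. They consider two communities with parent probabilities $a\log n/n$ and $b\log n/n$, and take $m=n^{1-\alpha}$ with $0<\alpha<1$. With $\lambda=(a+b)/2$, their main result gives exact recovery in polynomial time if $\lambda s^2>1-\alpha$. If $\lambda s^2<1-\alpha$, it bounds the success probability of equivariant estimators by $1/2+o(1)$.

\subsection{Our contribution}

Let the parent probabilities be $p_1=a\rho$ and $p_2=b\rho$, where $\rho$, $s$ and $m\le n$ may all depend on $n$. Put $\kappa=2$ if $a\ne b$ and $\kappa=1$ if $a=b$, and define
\begin{equation}\label{eq:H}
N=\frac m\kappa,\qquad H=\frac{ns^2}{\kappa}\sum_{i\le\kappa}p_i(1-\sqrt{p_i})^2,\qquad \theta=Ne^{-H}.
\end{equation}
Let $P^*$ be the largest probability of exact recovery over all estimators. Theorems \ref{th:lower} and \ref{th:upper} prove the following.
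\begin{enumerate}
\item If $\rho\log^2m=O(1)$, then $P^*\to1$ if and only if $\theta\to0$, and $P^*\to0$ if $\theta\to\infty$.
\item If $\rho\log^2m\to0$, and either $a=b$ or $\limsup s<1$, then
\[
P^*=\Phi(\theta)^\kappa+o(1),\qquad\text{where}\quad\Phi(\theta)=e^{-\theta}\sum_{j\ge0}\frac{\theta^j}{(j!)^2}.
\]
\item If $\rho\log^2m\to\infty$, then for each fixed $\eps>0$,
\[
P^*\to\begin{cases}1&\text{if }H\ge\log N-(1-\eps)c_*/\log N,\\
0&\text{if }H\le\log N-(1+\eps)c_*/\log N.\end{cases}
\]
Here $c_*\asymp\rho^{-1/2}=o(\log N)$ is given explicitly in \eqref{eq:cstar}.
\item All of these success probabilities are attained in polynomial time if at least $n/2$ vertices are seeds. If $\rho\to0$, any fixed positive fraction suffices.
\end{enumerate}

In the setting of \cite{FN26} we have $\theta\sim n^{1-\alpha-\lambda s^2}/\kappa$. We thus recover their threshold, and improve their bound $1/2+o(1)$ to $o(1)$ for every estimator. We also settle the boundary $\lambda s^2=1-\alpha$: for $a\ne b$ and $s<1$, the optimal probability there tends to $\Phi(1/2)^2\approx0.902$.

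The main new phenomenon is (3). For unseeded Erd\H{o}s--R\'enyi graphs with fixed $p\in(0,1)$, it puts the threshold at
\[
nps^2(1-\sqrt p)^2=\log n-\frac{\pi^2(1-\sqrt p)^2\log^2p}{\sqrt p\,\bigl(\log(1/p)-2+2\sqrt p\bigr)^2}\cdot\frac{1+o(1)}{\log n}.
\]
The uncertainty $o(\log n)$ in \cite{WXY22} becomes $o(1/\log n)$.

Several ideas in the proofs come from earlier work. The isolated-vertex converse is that of \cite{CK17}, and the separate treatment of permutations with many errors follows \cite{WXY22}. Ding, Wu, Xu and Yang \cite{DWXY21} related the Bhattacharyya coefficient to long augmenting cycles, for almost exact recovery of a planted matching with independent weights. Constraints on all subpaths were used by Ding \cite{Ding13}, Mathieu and Wilson \cite{MW13}, and Ding, Sun and Wilson \cite{DSW15}. The last of these papers finds a $\pi^2$ correction of Brunet--Derrida type \cite{BD97} for minimum mean-weight cycles. To apply this mechanism to graph matching, we must handle dependent scores and a quadratic objective with an error of $o(1/\log m)$ per vertex.

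\section{Setup and Notation}

We use the model of \cite{FN26} with a general density.

\begin{definition}[Seeded correlated SBM]
Fix $a,b>0$. Let $\rho>0$, $s\in(0,1]$ and $\U\subset[n]$ depend on $n$, and put $\R=[n]\setminus\U$. We assume that $n$ and $m=|\U|$ are even, that $m\to\infty$, and that $p_1=a\rho$ and $p_2=b\rho$ are at most $1-\eps_0$ for a fixed $\eps_0>0$.
\begin{enumerate}
\item \textbf{Communities.} The labeling $\sigma^*:[n]\to\{\pm1\}$ is uniform among those balanced on both $\U$ and $\R$.
\item \textbf{Parent graph.} Pairs are edges independently, with probability $p_1$ within a community and $p_2$ across.
\item \textbf{Subsampling.} Each of $A$ and $B'$ keeps each parent edge independently with probability $s$.
\item \textbf{Relabeling.} For a uniform permutation $\pi^*$ of $[n]$, set $B_{\pi^*(u),\pi^*(v)}=B'_{uv}$.
\end{enumerate}
An estimator sees $A$, $B$, the parameters, and the restrictions $\pi_\R,\sigma_\R$ of $\pi^*,\sigma^*$ to $\R$. We set $P^*=\max_{\hat\pi}\Pp(\hat\pi=\pi^*)$.
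\end{definition}

Deleting edges independently from both graphs produces the same model with a smaller $s$. Hence $P^*$ is nondecreasing in $s$.

\begin{definition}[Blocks, types and cases]
If $\kappa=2$, the \emph{blocks} are the two communities, and a pair of vertices has \emph{type} $1$ within a block and type $2$ across. If $\kappa=1$, there is one block and one type. The intersections of $\U$ with the blocks are denoted by $\U_i$, and each has size $N$. The parameters are \emph{sparse} if $\rho\log^2m=O(1)$ and \emph{dense} if $\rho\log^2m\to\infty$.
\end{definition}

Every parameter sequence has a sparse or a dense subsequence. For a pair $e$ of type $i$ we write $p_e=p_i$, and likewise for other quantities indexed by types. Put
\[
\mu_i=ns^2p_i/\kappa,\qquad t_i=\sqrt{p_i}\,\mu_i,\qquad \mu=\sum_{i\le\kappa}\mu_i,\qquad t=\sum_{i\le\kappa}t_i.
\]
The dense case is governed by
\begin{equation}\label{eq:cstar}
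\begin{gathered}
\varsigma^2=\sum_{i\le\kappa}t_i\log^2p_i,\qquad W=\sum_{i\le\kappa}t_i\bigl(\log(1/p_i)-2+2\sqrt{p_i}\bigr),\\
\gamma=\pi^2\varsigma^2/W^2,\qquad c_*=\gamma H.
\end{gathered}
\end{equation}
Note that $c_*$ does not depend on $s$, and that $\gamma\asymp1/t$ and $c_*\asymp\rho^{-1/2}$.

Our efficient algorithm requires
\begin{equation}\label{eq:seeds}
\liminf\Bigl(\frac{|\R|}n-\delta_*\Bigr)>0,\qquad\text{where}\quad\delta_*=\frac{H}{\sum_i\mu_i(\log(1/p_i)-1+p_i)}.
\end{equation}
As a function of $y=\sqrt p$, the difference $\log(1/p)-1+p-2(1-\sqrt p)^2$ vanishes at $y=1$ and has derivative $-2(1-y)^2/y$. It is therefore bounded below by a positive constant for $p\le1-\eps_0$, and so $\limsup\delta_*<1/2$. Also $\delta_*\to0$ if $\rho\to0$.

We write w.h.p.\ for ``with probability $1-o(1)$''. Inequalities are asserted for large $n$.

\section{Description of the Algorithms}

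Both estimators start with the same preparation. If $H>2\log N$, we delete edges at random to reduce $H$ to $2\log N$. We then choose weights and a set of \emph{admissible} bijections.

In the sparse case, every pair has weight $w_e=\log\log m$, and every bijection extending $\pi_\R$ is admissible. The common value of the weights matters only in the analysis.

In the dense case, $w_e=\log(1/p_e)$. A bijection is admissible if it extends $\pi_\R$ and maps the block partition of $A$ to that of $B$. When $\kappa=2$, we compute these partitions using the following consequence of \cite{MNS16}. In a balanced two-community model with probabilities $ad/n$ and $bd/n$, where $a\ne b$ are fixed, $d/\log n\to\infty$ and $d=o(n)$, a polynomial-time algorithm finds the partition w.h.p. We only need the case $H\asymp\log m$, in which $d=n\rho s\asymp\sqrt{n\rho\log m}=n^{1/2+o(1)}$. It therefore suffices to analyze the algorithms with the true partitions.

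Algorithm \ref{alg:overlap} needs no seeds but searches exhaustively. Algorithm \ref{alg:two} solves two linear assignment problems, and takes $O(n^3)$ arithmetic operations after the preparation. Its first round is a weighted form of the rule in \cite{LFP14,FN26}. Rescoring with a preliminary matching appears in \cite{LS18,WZWW24}. Ties are broken by a fixed rule that depends only on the optimization instance.

\begin{algorithm}[ht]
\caption{Matching by maximum weighted overlap.}\label{alg:overlap}
\begin{algorithmic}[1]
\STATE \textbf{Maximize:} choose an admissible $\hat\pi$ maximizing $\sum_{u<v}w_{uv}A_{uv}B_{\hat\pi(u),\hat\pi(v)}$.
\STATE \textbf{Return} $\hat\pi$, after applying Algorithm \ref{alg:isolated} in the sparse case.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Matching by two rounds of linear assignment.}\label{alg:two}
\begin{algorithmic}[1]
\STATE \textbf{First round:} by the Hungarian method, choose an admissible $\phi$ maximizing $\sum_{u\in\U}\sum_{r\in\R}w_{ur}A_{ur}B_{\phi(u),\pi_\R(r)}$.
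\STATE \textbf{Second round:} by the Hungarian method, choose an admissible $\hat\pi$ maximizing $\sum_{u\in\U}\sum_{r\ne u}w_{ur}A_{ur}B_{\hat\pi(u),\phi(r)}$.
\STATE \textbf{Return} $\hat\pi$, after applying Algorithm \ref{alg:isolated} in the sparse case.
\end{algorithmic}
\end{algorithm}

Inside the sparse window, a few vertices have no edge common to both graphs. Their other edges still reveal their communities, and Algorithm \ref{alg:isolated} uses this information.

\begin{algorithm}[ht]
\caption{Reassignment of isolated vertices.}\label{alg:isolated}
\begin{algorithmic}[1]
\STATE \textbf{Find isolated vertices:} $\hat\I=\{u\in\U:\sum_rA_{ur}B_{\hat\pi(u),\hat\pi(r)}=0\}$. If $\kappa=1$, give all vertices one color and go to step 4.
\STATE \textbf{Reference labels:} in Algorithm \ref{alg:two}, let $\hat\sigma=\sigma_\R$ on $\R$ and $\hat\sigma=0$ on $\U$. In Algorithm \ref{alg:overlap}, let $\hat\sigma$ be a balanced $\pm1$ labeling of $[n]$ maximizing $(a-b)\sum_{u,v\notin\hat\I}A_{uv}\hat\sigma(u)\hat\sigma(v)$.
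\STATE \textbf{Color:} give $u\in\hat\I$ the sign of $\sum_{r\notin\hat\I}A_{ur}\hat\sigma(r)$, and give $v\in\hat\pi(\hat\I)$ the sign of $\sum_{r\notin\hat\I}B_{v,\hat\pi(r)}\hat\sigma(r)$.
\STATE \textbf{Reassign:} replace $\hat\pi$ on $\hat\I$ by a uniform color-preserving bijection onto $\hat\pi(\hat\I)$, if one exists.
\end{algorithmic}
\end{algorithm}

\section{Proofs of the Main Results}

Theorem \ref{th:lower} gives the converse, and Theorem \ref{th:upper} shows that the algorithms meet it. We condition on $\sigma^*$ and $\pi^*$, and from now on write $B$ for the aligned graph $B'$. An estimate $\hat\pi$ is identified with the permutation $\tau=(\pi^*)^{-1}\circ\hat\pi$, so success means $\tau=\mathrm{id}$. All vertex permutations below fix $\R$, and $V(\tau)$ is the set of vertices moved by $\tau$. Diagonal entries of $A$ and $B$ are zero.

For $u,v\in\U$, the \emph{count} $K_i(u,v)$ is the number of $r\in[n]$ such that $\{u,r\}$ has type $i$ and $A_{ur}B_{vr}=1$. Define
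\[
\Score(u,v)=\sum_{i\le\kappa}w_iK_i(u,v),\qquad L(\tau)=\sum_{u\in\U}\bigl(\Score(u,\tau(u))-\Score(u,u)\bigr).
\]
All lemmas except Lemmas \ref{lem:posterior} and \ref{lem:isolated} assume
\begin{equation}\label{eq:standing}
\log N-O(1)\le H\le2\log N.
\end{equation}
Then $\mu_i\asymp\log m$ and $\beta:=\max_ip_is^2=O(\log n/n)$. The weights are bounded away from zero, and $w_i\asymp\bar w:=\max_iw_i=O(\log\log m)$. Since $p_es\le\sqrt\beta$,
\begin{equation}\label{eq:ones}
\Pp(\text{$j$ given distinct variables among the $A_e,B_e$ all equal $1$})\le\beta^{j/2}.
\end{equation}

\begin{lemma}\label{lem:holder}
Let $R$ be a sum of at most $M$ terms of the form $A_eB_f$, where each vertex pair occurs in at most $12$ terms. Then $\E\xi^R\le\exp(M\beta\xi^{23})$ for all $\xi\ge1$.
\end{lemma}

\begin{proof}
Each term shares a pair with at most $22$ others. So $R=R_1+\dots+R_{23}$, where each $R_j$ is a sum of independent indicators with means at most $\beta$. H\"older's inequality gives $\E\xi^R\le\prod_j(\E\xi^{23R_j})^{1/23}\le\exp(M\beta\xi^{23})$.
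\end{proof}

\subsection{Lower Bound: Isolated Vertices and Long Cycles}

Let $Z$ be the number of block-preserving $\tau$ such that, for each type, $\sum_eA_eB_{\tau(e)}\ge\sum_eA_eB_e$, with both sums over the pairs of that type.

\begin{lemma}\label{lem:posterior}
$P^*\le\E[1/Z]$.
\end{lemma}

\begin{proof}
Reveal $\sigma^*$ and the sets $\pi^*(\U_i)$ to the estimator. The remaining candidates are the block-preserving $\tau$. For $s<1$, the posterior probability of $\tau$ is proportional to
\[
\prod_e\Bigl(\frac{1-p_e+p_e(1-s)^2}{p_e(1-s)^2}\Bigr)^{A_eB_{\tau(e)}}.
\]
Each base exceeds one, so every $\tau$ counted by $Z$ is at least as likely as the truth. For $s=1$ these $\tau$ are automorphisms, and the same holds. It is optimal to choose uniformly among the posterior maximizers. This rule selects the truth with probability at most $1/Z$.
\end{proof}

Let $\I=\{u\in\U:\sum_rA_{ur}B_{ur}=0\}$ be the set of unrevealed vertices that are isolated in the intersection graph, and let $\I_i=\I\cap\U_i$.

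\begin{lemma}\label{lem:isolated}
Suppose $H\le2\log N$. If $Ne^{-\mu}\to\theta_0<\infty$, the sizes $|\I_i|$ converge to independent Poisson variables of mean $\theta_0$. If $Ne^{-\mu}\to\infty$, they tend to infinity in probability.
\end{lemma}

\begin{proof}
We have $\beta=O(\log n/n)$. Hence, for $I\subset\U$ of bounded size,
\begin{equation}\label{eq:isolated}
\Pp(I\subset\I)=\prod_{e:\,e\cap I\ne\emptyset}(1-p_es^2)=(1+o(1))e^{-|I|\mu}.
\end{equation}
The first claim follows from joint factorial moments, and the second from Chebyshev's inequality.
\end{proof}

In the dense case, the obstruction is a long cycle. Under \eqref{eq:standing} we then have
\[
t\asymp\sqrt\rho\log m\to\infty,\qquad W\asymp\bar wt,\qquad\varsigma\asymp\bar w\sqrt t,\qquad\gamma\asymp1/t.
\]
Call $g=(u,v)$ a \emph{loop} if $u=v$ and an \emph{arc} otherwise. Put $\lambda_{g,i}=\mu_i$ for loops and $\lambda_{g,i}=p_i\mu_i$ for arcs. Let $\Po$ be the law under which the counts $K_i(g)$ are independent Poisson variables with these means. The events we need are very rare, so we prove a Poisson approximation with small relative error.

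\begin{lemma}\label{lem:poisson}
In the dense case, let $V$ be a subset of some $\U_j$ with $|V|\le\log^3n$. Let $\Gamma\subset V\times V$ have at most three elements in each row and each column, and let $K=(K_i(g))_{g\in\Gamma,i\le\kappa}$. For every array $x$ of integers in $[0,\log^2n]$, both
\[
\Pp(K=x)\quad\text{and}\quad\Pp(K=x,\ A\text{ has no edge inside }V)
\]
equal $(1+o(1))\Po(K=x)$, uniformly in $V$, $\Gamma$ and $x$.
\end{lemma}

\begin{proof}
For $r\notin V$, let $\Gamma_r=\{(u,v)\in\Gamma:A_{ur}B_{vr}=1\}$. These sets are independent of one another and of the pairs inside $V$. All pairs joining $r$ to $V$ have the same type $i$, and each type arises for $n/\kappa-O(|V|)$ vertices $r$. We have $\Pp(g\in\Gamma_r)=\kappa\lambda_{g,i}/n$, where $1/\log n\le\lambda_{g,i}=O(\log n)$.

A set $\Gamma'\subset\Gamma$ of size $h\ge2$ involves at least $\max(3,2h/3)$ edge variables. So \eqref{eq:ones} gives
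\begin{equation}\label{eq:multi}
\Pp(\Gamma'\subset\Gamma_r)\le\beta^{\max(3/2,\,h/3)}\le n^{-1-h/10}.
\end{equation}
By the Bonferroni inequalities,
\begin{align*}
\Pp(\Gamma_r=\{g\})&=(1+O(n^{-1/6}))\,\kappa\lambda_{g,i}/n,\\
\Pp(\Gamma_r=\emptyset)&=\exp\Bigl(-\frac\kappa n\sum_g\lambda_{g,i}+O(n^{-7/6})\Bigr).
\end{align*}
Write $|x|\le6\log^5n$ for the sum of the entries of $x$. Take any array $0\le x'\le x$ and any set $M$ of at most $|x|$ vertices. By the multinomial formula, the probability that the vertices $r\notin V\cup M$ all have $|\Gamma_r|\le1$ and together contribute $x'$ to $K$ is $(1+o(1))\Po(K=x')$, uniformly.

Take $M=\emptyset$ and $x'=x$. Independently, $A$ has no edge inside $V$ w.h.p., in which case the vertices $r\in V$ contribute nothing. This proves the lower bound.

For the upper bound, decompose according to the set $M=\{r:|\Gamma_r|\ge2\}$, the sets $\Gamma_r$ for $r\in M$, and the pairs inside $V$. If these contribute $y\le x$, then $\Po(K=x-y)\le\xi^{|y|}\Po(K=x)$ with $\xi=\log^3n$. Therefore
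\[
\frac{\Pp(K=x)}{\Po(K=x)}\le(1+o(1))\,\E\xi^R\prod_{r\notin V}\Bigl(1+\sum_{|\Gamma'|\ge2}\xi^{|\Gamma'|}\Pp(\Gamma_r=\Gamma')\Bigr),
\]
where $R=\sum_{(u,v)\in\Gamma}\sum_{r\in V}A_{ur}B_{vr}$. Lemma \ref{lem:holder} gives $\E\xi^R=1+o(1)$. By \eqref{eq:multi}, the product is at most $\exp\bigl(\sum_{h\ge2}(|\Gamma|\xi n^{-1/10})^h\bigr)=1+o(1)$.
\end{proof}

We now change measure. Under $\Q$, let all counts $K_i(g)$ be independent Poisson variables with means $t_i$, for loops and arcs alike. Put $\chi(g)=\Score(g)-\sum_iw_it_i$. Since $\mu_i=e^{w_i/2}t_i$ and $p_i\mu_i=e^{-w_i/2}t_i$, the density of $\Po$ with respect to $\Q$ is $e^{-H+(W+\chi(g))/2}$ on a loop and $e^{-(W+\chi(g))/2}$ on an arc.

Define the \emph{gain} of an arc to be $\chi(g)$ and the gain of a loop to be $-\chi(g)$. If an event $\mathcal E$ concerns $j$ loops and $j'$ arcs with total gain $G$, then
\begin{equation}\label{eq:tilt}
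N^j\Po(\mathcal E)=\theta^je^{(j-j')W/2}\,\E_\Q\bigl[e^{-G/2};\mathcal E\bigr].
\end{equation}

A \emph{path} on distinct vertices $u_1,\dots,u_j$ of one $\U_i$ is the sequence
\[
(u_1,u_1),\ (u_1,u_2),\ (u_2,u_2),\ \dots,\ (u_j,u_j).
\]
For $j\ge2$, appending $(u_j,u_1)$ gives a \emph{cycle}. Its gain is $L(\tau)$, where $\tau$ is the corresponding cyclic permutation. Let $G_0=0,G_1,G_2,\dots$ be the partial sums of the gains along such a sequence. The gains of its subpaths are the differences $G_{i'}-G_i$ with $i$ even, $i'$ odd and $i<i'$. Under $\Q$, the steps are independent and centered, with variance $\varsigma^2$.

The next lemma is a small-deviation estimate in the manner of Mogul'skii \cite{Mog74}. Given $\ell$, call the time intervals $[2h\ell,2(h+1)\ell]$, $h=0,1,\dots$, \emph{periods}. Given $\eps$, a period is \emph{wide} if it contains an odd $i'$ and an even $i$, in either order, with $G_{i'}-G_i>(1+2\eps)W$.

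\begin{lemma}\label{lem:strip}
In the dense case, fix $0<\eps<1/10$. There are constants $T,C$ such that the following hold with $\ell=\lceil T/\gamma\rceil$, for all $j\ge1$ and $q\ge0$.
\begin{enumerate}
\item With $\Q$-probability at least $C^{-1}e^{-(1+3\eps)\gamma j}$, we have $|G_i|\le(1-\eps)W/2$ for all $i\le2j$, and all counts in these steps are at most $2t$.
\item The $\Q$-probability that at most $q$ of the periods contained in $[0,2j-2]$ are wide is at most $C^{1+q}e^{-(1-4\eps)\gamma j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The steps have fourth moment $O(\varsigma^4)$, and $2\ell\varsigma^2/W^2\to2T/\pi^2$. By the invariance principle, the walk over one period, divided by $W$, converges to Brownian motion on $[0,2T/\pi^2]$. Moreover, w.h.p.\ its largest step is $o(W)$ and all its counts are at most $2t$.

Fix $h>1/2$. For this Brownian motion, each of two events has probability $\exp(-(1+o(1))T/h^2)$ as $T\to\infty$. The first is that the range is at most $h$ \cite{Fel51}. The second is that the motion stays in $(-h/2,h/2)$ and ends in $(-1/4,1/4)$. The second estimate is uniform over starting points in $[-1/4,1/4]$, by the eigenfunction expansion of the killed heat kernel.

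For (1), take $h=1-\eps$, so that $h^{-2}<1+3\eps$, and choose $T$ large. Start a period anywhere in $[-W/4,W/4]$. With probability at least $e^{-(1+3\eps)\gamma\ell}$, it obeys the required bounds and ends in the same interval. Iterate over $\lceil j/\ell\rceil$ periods.

For (2), take $h=1+2\eps$, so that $h^{-2}>1-4\eps$. For $T$ large, a period fails to be wide with probability at most $\zeta=\frac12e^{-(1-4\eps)\gamma\ell}$. These events are independent for the $M=\lfloor(j-1)/\ell\rfloor$ periods. The probability in question is thus at most $2^M\zeta^{M-q}$, which gives the claim since $\gamma\ell\to T$.
\end{proof}

These lemmas yield the converse.

\begin{theorem}\label{th:lower}
The following hold for any number of seeds.
\begin{enumerate}
\item In the sparse case, $P^*\to0$ if $\theta\to\infty$, and $P^*\to1$ only if $\theta\to0$. If $\rho\log^2m\to0$, then $P^*\le\Phi(\theta)^\kappa+o(1)$.
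\item In the dense case, $P^*\to0$ if $H\le\log N-(1+\eps)c_*/\log N$ for a fixed $\eps>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Pass to a subsequence on which $\theta$ converges in $[0,\infty]$. If the limit is zero there is nothing to prove, so assume $H\le2\log N$. A permutation of $\I$ keeps every common edge, and hence $Z\ge\prod_i|\I_i|!$. Lemmas \ref{lem:posterior} and \ref{lem:isolated} give $P^*\le\Phi(Ne^{-\mu})^\kappa+o(1)$. The function $\Phi$ is less than one on $(0,\infty)$ and vanishes at infinity. All three claims now follow from $0\le\mu-H=O(\sqrt\rho\log m)$.

(2) Rename $\eps$ as $5\eps$. By monotonicity in $s$, we may assume that $\eps<1/10$ and that the hypothesis holds with equality. The value of $s$ this requires is $o(1)$, because $n\rho/\log m\to\infty$. Then \eqref{eq:standing} holds and $\log\theta=(1+5\eps+o(1))\gamma$.

Let $k=2\lceil t^{3/2}\rceil$. Call a cycle on $k$ vertices of $\U_1$ \emph{good} if
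\begin{itemize}
\item all its counts are at most $2t$;
\item for each type, its arc counts and its loop counts have the same sum;
\item every path along the cycle has gain at most $(1-\eps)W$.
\end{itemize}
A good cycle has gain zero. Let $X$ count the good cycles, up to rotation, whose vertices span no edge of $A$. For such a cycle $\tau$, the number of common edges of type $i$ changes by $\sum_u(K_i(u,\tau(u))-K_i(u,u))=0$. So $Z\ge X$, and it suffices to show that $X\to\infty$ in probability.

\emph{First moment.} Read the first $k$ steps of a cycle forwards. Read the last $k$ steps backwards with signs reversed, which gives the walk $G_{2k-i}-G_{2k}$. Under $\Q$, these two sequences are independent and identically distributed. Attach to each the vector in $\mathbb Z^\kappa$ given by the alternating sum of its counts.

Suppose that both sequences satisfy the event of Lemma \ref{lem:strip}(1) with $j=k/2$, and that their vectors agree. Then the arc and loop counts balance, $G_{2k}=0$, and $|G_i|\le(1-\eps)W/2$ throughout. So the cycle is good. On that event the vector takes at most $(2kt+1)^\kappa$ values, and Cauchy--Schwarz gives
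\[
\Q(\text{good})\ge C^{-2}(2kt+1)^{-\kappa}e^{-(1+3\eps)\gamma k}.
\]
There are $(1+o(1))N^k/k$ cycles. Lemma \ref{lem:poisson} and \eqref{eq:tilt} yield
\[
\E X=(1+o(1))\frac{\theta^k}k\,\Q(\text{good})\ge t^{-O(1)}e^{\eps\gamma k}\to\infty,
\]
since $\gamma k\asymp\sqrt t$.

\emph{Second moment.} Lemma \ref{lem:poisson} applies to the union of two cycles, so up to a factor $1+o(1)$ we may work under $\Po$. Pairs of vertex-disjoint cycles contribute at most $(1+o(1))(\E X)^2$ to $\E X^2$.

Now condition on the counts of one good cycle. A different cycle that meets it shares $h\ge1$ maximal paths with it, where a path may be a single loop. There are at most $k^{3h}$ choices for these paths and their positions in the second cycle. Given such a choice, the second cycle has some number $j$ of new vertices, chosen in at most $N^j$ ways. It has $j$ new loops and $j+h$ new arcs.

The shared paths have total gain at most $h(1-\eps)W$. If the second cycle is good, its new loops and arcs therefore have total gain at least $-h(1-\eps)W$. By \eqref{eq:tilt}, the conditional expected number of other good cycles meeting the first is at most
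\[
\theta^k\sum_{h\ge1}\bigl(k^3e^{-\eps W/2}\bigr)^h=o(1).
\]
Here we used $\theta^k=e^{O(\sqrt t)}$ and $W=\Omega(t)$. Thus $\E X^2\le(1+o(1))((\E X)^2+\E X)$, and Chebyshev's inequality completes the proof.
\end{proof}

\subsection{Upper Bound: Achievability by Two Assignments}

We state the guarantee first and prove it after four lemmas.

\begin{theorem}\label{th:upper}
Let $\hat\pi$ be the output of Algorithm \ref{alg:overlap} with any number of seeds, or of the polynomial-time Algorithm \ref{alg:two} under \eqref{eq:seeds}.
\begin{enumerate}
\item In the sparse case, $\Pp(\hat\pi=\pi^*)\to1$ if $\theta\to0$. If $\rho\log^2m\to0$, and either $a=b$ or $\limsup s<1$, then $\Pp(\hat\pi=\pi^*)=\Phi(\theta)^\kappa+o(1)$.
\item In the dense case, $\Pp(\hat\pi=\pi^*)\to1$ if $H\ge\log N-(1-\eps)c_*/\log N$ for a fixed $\eps>0$.
\end{enumerate}
\end{theorem}

The first lemma shows that the truth maximizes $L$ with a small margin. It allows $\theta>1$, where the usual union bound $\sum_k\theta^k$ diverges.

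\begin{lemma}\label{lem:margin}
In the dense case, suppose $\log\theta\le(1-6\eps)\gamma$ for a fixed $0<\eps<1/10$. Put $\eta=\gamma\varsigma/\log n$. Then w.h.p.\ $L(\tau)\le-\eta|V(\tau)|$ for every block-preserving $\tau$.
\end{lemma}

\begin{proof}
Since $L$ is additive over cycles, it suffices to exclude cycles on $k\ge2$ vertices with gain at least $-\eta k$. Put $j_0=\lceil2\log m/(\eps\gamma)\rceil=O(\log^2m)$. Then $\eta=o(\gamma)$ and $\eta j_0=O(\varsigma)=o(W)$. In particular,
\begin{equation}\label{eq:decay}
\theta^je^{\eta j/2}e^{-(1-4\eps)\gamma j}\le e^{-\eps\gamma j}\qquad(j\ge1).
\end{equation}
By a Chernoff bound, w.h.p.\ all counts are at most $C_0\log m$, for a constant $C_0$. We count only configurations that obey this bound, so that Lemma \ref{lem:poisson} applies.

\emph{Steep paths.} Call a path on at most $j_0$ vertices \emph{steep} if its gain exceeds $(1+\eps)W$. Take a steep path on $j$ vertices with no proper steep subpath. Up to time $2j-2$, it has $G_i\ge0$ at even times and $G_{i'}\le(1+\eps)W$ at odd times. So it has no wide period in $[0,2j-2]$. By \eqref{eq:tilt}, Lemma \ref{lem:strip}(2) and \eqref{eq:decay}, the expected number of such paths is
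\[
O\Bigl(e^{-\eps W/2}\sum_{j\ge1}e^{-\eps\gamma j}\Bigr)=O(te^{-\eps W/2})=o(1).
\]
It remains to exclude cycles that contain no steep path.

\emph{Cycles with $k\le j_0$.} Let $i$ be even and $i'$ odd, both in $[0,2k-2]$. If $i<i'$, then $G_{i'}-G_i\le(1+\eps)W$. If $i'<i$, the path that wraps around the cycle from $i$ to $i'$ has gain $G_{2k}+G_{i'}-G_i$. Hence $G_{i'}-G_i\le(1+\eps)W+\eta k\le(1+2\eps)W$. So no period in $[0,2k-2]$ is wide.

This last event does not involve the final arc. Under $\Q$, the type-$1$ count of that arc has atoms of size $O(t^{-1/2})$, and each unit increase in it adds $w_1=\Omega(1)$ to $G_{2k}$. Conditionally on all other counts, summing a geometric series gives
\[
\E_\Q\bigl[e^{-G_{2k}/2};\,G_{2k}\ge-\eta k\bigr]=O(t^{-1/2}e^{\eta k/2}).
\]
By \eqref{eq:tilt}, Lemma \ref{lem:strip}(2) and \eqref{eq:decay}, the expected number of these cycles is
\[
O\Bigl(t^{-1/2}\sum_{k\ge2}\frac{e^{-\eps\gamma k}}k\Bigr)=O(t^{-1/2}\log t)=o(1).
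\]

\emph{Cycles with $k>j_0$.} By averaging, we can choose the starting vertex so that $G_{2j_0}\ge-\eta j_0$. The first $2j_0$ steps consist of $j_0$ loops and $j_0$ arcs on $j_0+1$ distinct vertices. The last of these steps is $O(\bar w\log m)$, and no subpath is steep. So for even $i\le2j_0-2$,
\[
G_i\ge G_{2j_0-1}-(1+\eps)W\ge-O(\bar w\log m).
\]
Consider the running minimum of $G$ over even times. In a period contained in $[0,2j_0-2]$, the values at odd times exceed the running minimum at the start of the period by at most $(1+\eps)W$. Hence each wide period lowers the running minimum by more than $\eps W$. The number of wide periods is therefore at most some $q=O(\log m/t)=o(\log m)$. By \eqref{eq:tilt}, Lemma \ref{lem:strip}(2) and \eqref{eq:decay}, the expected number of such sequences of $j_0+1$ vertices is
\[
O\bigl(NC^{q}e^{-\eps\gamma j_0}\bigr)\le m^{-1+o(1)}.\qedhere
\]
\end{proof}

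Neither algorithm maximizes $L$, which depends on the true alignment. The next three lemmas control the difference, in both the sparse and the dense case. The first is a variant of the generating-function bounds of \cite{CK17} that allows unequal edge probabilities.

\begin{lemma}\label{lem:gf}
Let $\psi$ be a permutation without fixed points of a set $E$ of vertex pairs. If $0<x_e\le1\le z_e\le z$ and $z\beta\le1/2$, then
\[
\log\E\prod_{e\in E}x_e^{A_eB_e}z_e^{A_eB_{\psi(e)}}\le\sum_{e\in E}p_es^2\bigl(x_e-1+(z_e-1)p_{\psi(e)}\bigr)+2|E|z^2\beta^2.
\]
\end{lemma}

\begin{proof}
Tilt the law by $\prod_ex_e^{A_eB_e}$. The normalizing constant is at most $\exp(\sum_ep_es^2(x_e-1))$. Distinct vertex pairs remain independent, and the probabilities of $A_e=1$, $B_e=1$ and $A_eB_e=1$ do not increase.

Expand $\prod_e(1+(z_e-1)A_eB_{\psi(e)})$ over subsets of $E$. Split each subset into maximal runs along the cycles of $\psi$, counting a whole cycle as one run. Different runs involve disjoint vertex pairs, so the tilted expectation factors over them. The whole sum is thus at most the exponential of the total weight of all possible runs.

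The run $\{e\}$ has weight at most $(z_e-1)p_ep_{\psi(e)}s^2$. For each $j\ge2$ there are at most $|E|$ runs of length $j$, and each has weight at most $(z\beta)^j$ by \eqref{eq:ones}. Summing proves the bound.
\end{proof}

We next rule out many errors. For Algorithm \ref{alg:overlap} we argue as in \cite{WXY22}. For Algorithm \ref{alg:two} we compare scores with a threshold, as is done for Gaussian weights in \cite{DCK23}.

\begin{lemma}\label{lem:few}
There is a constant $0<c<1/2$ such that w.h.p.\ the maximizer in Algorithm \ref{alg:overlap} moves at most $n^{1-c}$ vertices. Under \eqref{eq:seeds}, the same holds for both rounds of Algorithm \ref{alg:two}.
\end{lemma}

\begin{proof}
Put $J=\sum_i\mu_i(w_i-1+p_i)$ and $J'=\sum_i\mu_i(1-p_i)$, and note that $w_i-1+p_i\asymp\bar w$. In the dense case $J=H/\delta_*$, and in the sparse case $J/\log m\to\infty$. So $J\ge(2+c_1)\log m$ for a constant $c_1>0$. For every admissible $\tau$ and every pair $e$,
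\begin{equation}\label{eq:null}
(e^{w_e}-1)p_{\tau(e)}\le1-p_e.
\end{equation}
This is an equality in the dense case. In the sparse case the left side is $o(1)$ for any pair in place of $\tau(e)$.

\emph{Algorithm \ref{alg:overlap}.} For $V\subset\U$ of size $k>n^{1-c}$, define
\[
X_V=\sum_{e\cap V\ne\emptyset}w_eA_eB_e,\qquad J_V=\sum_{e\cap V\ne\emptyset}p_es^2(w_e-1+p_e).
\]
Then $J_V\ge k(J-o(1))/2$ and $J_V\asymp\E X_V\asymp k\bar w\log m$. Fix $\eps>0$ with $(1-\eps)(2+c_1)>2$. A Chernoff bound gives $\Pp(X_V\le\E X_V-\eps J_V)\le m^{-c_2k}$, where $c_2>0$ does not depend on $c$. There are at most $(em/k)^k\le(em^c)^k$ sets of size $k$. So for $c<c_2/2$, w.h.p.\ none of these events occurs.

For admissible $\tau$ with $V(\tau)=V$, let $Y_\tau=\sum_{e:\tau(e)\ne e}w_eA_eB_{\tau(e)}$. At most $k/2$ pairs meeting $V$ are fixed by $\tau$, so a maximizer has $Y_\tau\ge X_V-k\bar w$. Lemma \ref{lem:gf}, with $x_e=1$ and $z_e=e^{w_e}$, together with \eqref{eq:null} gives $\log\E e^{Y_\tau}\le\E X_V-J_V+o(k)$. Therefore, for a constant $c_3>0$,
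\[
\Pp(Y_\tau\ge\E X_V-\eps J_V-k\bar w)\le e^{-(1-\eps)J_V+k\bar w+o(k)}\le m^{-(1+c_3)k}.
\]
At most $m^k$ permutations move $k$ vertices, so a union bound proves the claim.

\emph{Algorithm \ref{alg:two}.} Let $\T$ be $\R$ or $[n]$, and put $f=|\T|/n$. Write $\Score_\T(u,v)=\sum_{r\in\T}w_{ur}A_{ur}B_{vr}$, which is a sum of independent terms. By \eqref{eq:seeds}, $f$ is bounded away from zero and $fJ\ge(1+4\eps)\log m$ for some fixed $\eps>0$. Put $h=fJ'+(1+\eps)\log m$.

Let $u\ne v$ be vertices that an admissible permutation can match. As in \eqref{eq:null}, $(e^{w_{ur}}-1)p_{vr}\le1-p_{ur}$. Hence $\E e^{\Score_\T(u,v)}\le e^{fJ'}$, and so $\E(\Score_\T(u,v)-h)_+\le m^{-1-\eps}$. On the diagonal, $\E\Score_\T(u,u)=f(J+J')-o(1)$, which exceeds $h+2\eps\log m$ by a factor bounded away from one. By a Chernoff bound, $\Score_\T(u,u)$ falls below that level with probability $m^{-\Omega(1)}$. Markov's inequality now shows that, for $c$ small, w.h.p.
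\[
\sum_{u\ne v}(\Score_\T(u,v)-h)_++\sum_u(h+2\eps\log m-\Score_\T(u,u))_+\le m^{1-c},
\]
where the first sum is over matchable $u,v$. On this event, every admissible $\tau$ satisfies
\begin{equation}\label{eq:coarse}
\sum_u\bigl(\Score_\T(u,\tau(u))-\Score_\T(u,u)\bigr)\le m^{1-c}-2\eps|V(\tau)|\log m.
\end{equation}
Taking $\T=\R$ proves the claim for the first-round output $\phi$.

Condition on the pairs meeting $\R$. They determine $\phi$, and we may assume $|V(\phi)|\le n^{1-c}$. The second-round score of $(u,v)$ differs from $\Score(u,v)$ by at most $\bar w$ times
\[
\sum_{r\in V(\phi)}A_{ur}(B_{vr}+B_{v,\phi(r)}).
\]
This sum involves only pairs inside $\U$. By Lemma \ref{lem:holder} with $\xi=n^{c/50}$, it exceeds $150/c$ with probability $O(n^{-3})$. So w.h.p.\ all the differences are $O(\bar w)=o(\log m)$. Now \eqref{eq:coarse} with $\T=[n]$ proves the claim for the second round.
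\end{proof}

We treat the remaining permutations for both algorithms at once. Fix an admissible $\tau$, and put $V=V(\tau)$ and $k=|V|$. For Algorithm \ref{alg:overlap}, set $\phi=\tau$ and $D=\emptyset$. For Algorithm \ref{alg:two}, let $\phi$ be the first-round output and set $D=V(\phi)$. In both cases $\tau$ and $\phi$ preserve $V^+=V\cup D$ and fix every other vertex. Define
\[
X_i=\sum A_{ur}B_{ur},\qquad Y_i=\sum A_{ur}B_{\tau(u),r},
\]
where the sums are over $u\in V$ and $r\notin V^+$ with $\{u,r\}$ of type $i$. Define also
\[
\Delta=\sum_iw_i(Y_i-X_i),\qquad R=\sum_{u\in V}\sum_{r\in V^+}A_{ur}\bigl(B_{ur}+B_{\tau(u),\phi(r)}\bigr).
\]
Let $F(\tau)$ be the objective at $\tau$ minus its value at the identity, using the second round for Algorithm \ref{alg:two}. Separating the terms with $r\in V^+$ gives
\begin{equation}\label{eq:split}
F(\tau)\le\Delta+\bar wR,\qquad L(\tau)\ge\Delta-\bar wR,\qquad\sum_iX_i+R\ge|V\setminus\I|.
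\end{equation}

\begin{lemma}\label{lem:moment}
Let $\xi=n^{c/50}$. Put $\bar p_i=p_i$ in the dense case and $\bar p_i=\max(p_1,p_2)$ in the sparse case. If $k\le n^{1-c}$ and $0<x_i\le1\le z_i\le\log^3n$, then
\[
\E\Bigl[\xi^R\prod_ix_i^{X_i}z_i^{Y_i};\,|D|\le n^{1-c}\Bigr]\le\exp\Bigl(k\sum_i\mu_i\bigl(x_i-1+(z_i-1)\bar p_i\bigr)+kn^{-c/3}\Bigr).
\]
\end{lemma}

\begin{proof}
Condition on the pairs meeting $\R$, which fixes $\phi$ and $D$. The variable $R$ depends only on pairs inside $V^+$, and each pair occurs in at most six of its terms. Lemma \ref{lem:holder} bounds the conditional mean of $\xi^R$ by $\exp(kn^{-c/2})$.

The pairs between $V$ and $\U\setminus V^+$ are conditionally independent of $R$. Apply Lemma \ref{lem:gf} to them, with $\psi\{u,r\}=\{\tau(u),r\}$, and bound $p_{\psi(e)}$ by $\bar p_e$. For each $u$, extend the resulting sum to $N$ terms of each type. This costs at most $k|V^+|\beta\le kn^{-c+o(1)}$ in the exponent, and the bound no longer depends on the conditioning.

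Finally, apply Lemma \ref{lem:gf} to the pairs between $V$ and $\R$. The error terms of that lemma total at most $kn^{-1+o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
Pass to a subsequence on which $\theta$ converges in $[0,\infty]$. An infinite limit arises only in part (1), where Theorem \ref{th:lower} covers it. The initial deletion of edges occurs only if $\theta<1/N$, and it results in $\theta=1/N$. So we may assume \eqref{eq:standing}.

The maximizer $\tau$ has $F(\tau)\ge0$. By Lemma \ref{lem:few}, we need only consider $k\le n^{1-c}$, and we intersect all events with $\{|D|\le n^{1-c}\}$.

\emph{Dense case.} Rename $\eps$ as $6\eps$ and assume $\eps<1/10$. If $H\ge\log N$, then $\log\theta\le0$. Otherwise $c_*/\log N\le\gamma$. Either way $\log\theta\le(1-6\eps)\gamma$. An admissible $\tau$ with $k<n$ preserves each block. By Lemma \ref{lem:margin}, it therefore suffices to exclude $\tau\ne\mathrm{id}$ with $F(\tau)\ge0$ and $L(\tau)\le-\eta k$.

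For such $\tau$, \eqref{eq:split} gives $\Delta+\bar wR\ge0$ and $R\ge\eta k/(2\bar w)$. Since $R$ is an integer, also $R\ge1$. As $e^{\bar w}\le\xi$, we get
\[
e^{\Delta/2}\xi^R\ge\xi^{R/2}\ge\xi^{1/4+\eta k/(8\bar w)}.
\]
Apply Lemma \ref{lem:moment} with $x_i=\sqrt{p_i}$ and $z_i=1/\sqrt{p_i}$. The product there is $e^{\Delta/2}$, and the sum over $i$ equals $-H$. At most $(k+1)N^k$ block-preserving permutations move $k$ vertices. By Markov's inequality, the probability that such a $\tau$ exists is at most
\[
\xi^{-1/4}\sum_{k\ge2}(k+1)\exp\Bigl(k\Bigl[\log\theta+n^{-c/3}-\frac{\eta\log\xi}{8\bar w}\Bigr]\Bigr).
\]
Since $\eta\log\xi/\bar w\asymp\gamma\sqrt t$ and $t\to\infty$, the bracket is at most $-\gamma$. The bound is $O(\xi^{-1/4}t^2)=o(1)$, which proves (2).

\emph{Sparse case: only isolated vertices move.} Let $1\le y\le\log m$ satisfy $y\rho\log^2m=O(1)$. Put $x=1/\mu$, $z=y\mu$, $X=\sum_iX_i$ and $Y=\sum_iY_i$. Suppose $F(\tau)\ge0$ and $|V\setminus\I|\ge j$. Then \eqref{eq:split} gives $Y-X+R\ge0$ and $X+R\ge j$, so
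\[
y^j\le z^{Y-X+R}y^{X+R}\le x^Xz^Y\xi^R.
\]
By Lemma \ref{lem:moment}, the right side has mean at most $e^{-k\mu+O(k)}$. Since $me^{-\mu}\le2\theta$, the expected number of such $\tau$ moving $k$ vertices is at most $(C\theta)^ky^{-j}$ for a constant $C$.

If $\theta\to0$, take $y=1$ and $j=0$, and sum over $k\ge2$. W.h.p.\ the maximizer is the identity. By Lemma \ref{lem:isolated}, w.h.p.\ also $\I=\emptyset$, so Algorithm \ref{alg:isolated} changes nothing.

Now suppose $\rho\log^2m\to0$ and $\theta\to\theta_0\in(0,\infty)$. Then $Ne^{-\mu}\to\theta_0$, and we can let $y\to\infty$. Fix $q$. The probability that $|\I|\le q$ and the maximizer moves a vertex outside $\I$ is at most
\[
o(1)+\sum_{k\ge2}(C\theta)^ky^{-\max(1,\,k-q)}=o(1).
\]
Since $|\I|$ is tight, w.h.p.\ the maximizer moves only vertices of $\I$.

\emph{Sparse case: the reassignment.} By \eqref{eq:isolated}, $\sum_{|I|\le q}\Pp(I\subset\I)=O(1)$. So a property holds for $\I$ w.h.p.\ if it holds w.h.p.\ conditionally on $I\subset\I$, uniformly over sets $I$ of bounded size. Under this conditioning, distinct vertex pairs remain independent, and those avoiding $I$ keep their law. For $e$ meeting $I$, both $A_e$ and $B_e$ have mean $(1+o(1))p_es(1-s)$.

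The conditional probability that some distinct $u,v\in I$ have $A_{uv}=1$, or have $A_{ur}B_{vr}=1$ for some $r\notin I$, is $O(\rho s+n\rho^2s^2)=o(1)$. Hence w.h.p.\ permuting $\I$ creates no common edge, and $\hat\I=\I$.

Suppose $\kappa=2$, and put $d=n\rho s\to\infty$. Let $\hat\sigma$ be the reference labeling computed with $I$ in place of $\hat\I$. It is independent of the pairs meeting $I$. We claim that $|\langle\hat\sigma,\sigma^*\rangle|=\Omega(n)$ w.h.p. For Algorithm \ref{alg:two}, this is immediate from \eqref{eq:seeds}. For Algorithm \ref{alg:overlap}, each balanced $\sigma$ has
\[
\E\sum_{u,v\notin I}A_{uv}\sigma(u)\sigma(v)=\frac{(a-b)d}{2n}\langle\sigma,\sigma^*\rangle^2+O(d).
\]
By Bernstein's inequality, a deviation of $nd^{3/4}$ has probability $e^{-\Omega(n\sqrt d)}$. A union bound over the at most $2^n$ labelings gives $|\langle\hat\sigma,\sigma^*\rangle|=(1-o(1))n$.

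Given $\hat\sigma$ and $u\in I$, each of $\sum_{r\notin I}A_{ur}\hat\sigma(r)$ and $\sum_{r\notin I}B_{ur}\hat\sigma(r)$ has variance $O(d)$ and mean
\[
\frac{(a-b)(1-s)d}{2n}\,\sigma^*(u)\langle\hat\sigma,\sigma^*\rangle+o(d).
\]
Since $\limsup s<1$, Chebyshev's inequality shows that w.h.p.\ the colors in both graphs equal the true labels up to one common sign.

For either value of $\kappa$, outside an event of probability $o(1)$, the reassignment thus returns the truth with conditional probability $\prod_i1/|\I_i|!$. By Lemma \ref{lem:isolated}, the mean of this quantity tends to $\Phi(\theta_0)^\kappa$.
\end{proof}

\section{Discussion}

Two different obstructions limit exact recovery. Below density $1/\log^2m$, the obstruction is a Poisson number of isolated vertices, which produces a window of constant width. Above that density, it is a large family of long cycles that tie with the truth. The constant $\gamma$ is the rate at which the associated walk leaves a strip of width $W$. Short cycles do not detect this threshold: at bounded $\theta$, the computation in Lemma \ref{lem:margin} shows that w.h.p.\ every cycle of bounded length has negative gain.

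Two questions remain open. When $\rho\log^2m$ tends to a positive constant, we determine exactly when $P^*\to1$, but we do not compute the limit of $P^*$ at fixed $\theta$. Also, Algorithm \ref{alg:two} uses a positive fraction of seeds. For sparse graphs with constant correlation, recovery above the window is known to need far fewer \cite{MX20,MWXY23,CR24}, and we do not improve those seed counts. It would be interesting to know whether, at constant density, any efficient algorithm can reach the threshold with a seed fraction below $\delta_*$.

\end{document}
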